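\documentclass{article}
\usepackage[margin=1.4in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Sch}{\mathrm{Sch}}

\title{When Manipulators Can Vote Alike:\\
Deriving Condorcet's Principle and Schulze Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The manipulators in a Schulze election never need to cast different
votes from one another. We ask which voting systems share this
property, and find that it forces much of Schulze's design. Every
anonymous, neutral, monotone, resolvable system that depends only on
pairwise margins, and has the property in both the unique-winner and
the nonunique-winner model, elects from the Smith set. With three
candidates it must be Schulze voting. For any number of candidates,
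Schulze voting is the only anonymous, continuous system that has the
property in the nonunique-winner model, ignores pairs of opposite
votes, and meets a supermajority form of the Condorcet criterion that
maximin also meets. The same method gives a characterization of Split
Cycle.
\end{abstract}

\section{Preliminaries}

\subsection{Schulze Voting}

Schulze voting~\cite{schulze} settles majority cycles by comparing
chains of pairwise victories. It is widely used, and it is easy for a
coalition to manipulate. Our subject is how closely its definition is
tied to the simple form that these manipulations take.

Fix a set $C$ of $m\ge 2$ candidates. A \emph{vote} is a linear order
on $C$, and an \emph{election} is a nonempty finite multiset of votes.
We write $V+U$ for the union of multisets, $kV$ for $k$ copies of $V$,
and $\|V\|$ for the number of votes. A \emph{voting system} $f$
assigns a nonempty set $f(V)\subseteq C$ of winners to each election.
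Since elections are multisets, all our systems are anonymous.

The \emph{margin}, or net advantage, $M_V(x,y)$ is the number of votes
with $x$ above $y$ minus the number with $y$ above $x$. All margins
have the parity of $\|V\|$. The \emph{strength} of a path
$x_0,\dots,x_k$ is the least of the margins $M_V(x_{i-1},x_i)$, and
$P_V(x,y)$ is the greatest strength of a path from $x$ to $y$. The
Schulze winners are
\[
\Sch(V)=\{p : P_V(p,x)\ge P_V(x,p)\text{ for all }x\ne p\}.
\]
This set is nonempty, and it equals $\{p\}$ exactly when all the
inequalities for $p$ are strict~\cite{schulze,parkes-xia}.

For an integer $w\ge1$, the graph $G_w(V)$ has an edge from $x$ to $y$
when $M_V(x,y)\ge w$. So $G_1(V)$ is the majority relation, and larger
values of $w$ give supermajority relations. A candidate with no
incoming edge is \emph{unbeaten} in the graph. A \emph{weak Condorcet
winner} is a candidate unbeaten in $G_1(V)$. The \emph{Smith set} is
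the smallest nonempty set whose members have positive margins over all
nonmembers. If it has one member, that candidate is the
\emph{Condorcet winner}.

We use three other systems for comparison. \emph{Maximin} elects the
candidates $p$ that minimize $\max_{x\ne p}M_V(x,p)$. \emph{Kemeny}
elects the top candidates of the orders that minimize the total
Kendall distance to the votes. \emph{Split Cycle}~\cite{split-cycle}
elects $p$ when $P_V(p,x)\ge M_V(x,p)$ for every $x$ with
$M_V(x,p)>0$.

\subsubsection{Example Election}\label{sec:example}

McGarvey's construction~\cite{mcgarvey} realizes any antisymmetric
table of even margins, such as the following.
\begin{center}
\begin{tabular}{c|rrrr}
 & $a$ & $b$ & $c$ & $p$\\ \hline
$a$ & & $8$ & $-6$ & $2$\\
$b$ & $-8$ & & $10$ & $2$\\
$c$ & $6$ & $-10$ & & $2$\\
$p$ & $-2$ & $-2$ & $-2$ &
\end{tabular}
\end{center}
The Schulze winner is $a$. Maximin elects $p$, because each of the
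others is held down by a heavy defeat in the cycle $a,b,c$. No single
vote can support all three of these defeats, so under maximin the
supporters of $p$ may have to divide that work among themselves.

\subsection{Manipulation}

In the following definitions $V$ holds the votes of the
nonmanipulators and may be empty, while $U$ holds the votes of a
nonempty coalition. Each condition is required for all $V$, $U$, and
$p$.

\begin{description}
\item[Unison, nonunique-winner model] If $p\in f(V+U)$, then
  $p\in f(V+\|U\|L)$ for some vote $L$.
\item[Unison, unique-winner model] If $f(V+U)=\{p\}$, then
  $f(V+\|U\|L)=\{p\}$ for some vote $L$.
\item[Acyclic coalitions] If $p\in f(V+U)$, then $p\in f(V+U')$ for
  some $U'$ such that $\|U'\|=\|U\|$ and $G_1(U')$ is acyclic.
\end{description}

The word unison is borrowed from Durand~\cite{durand}. In a unison
system, a campaign for $p$ loses nothing by publishing one ballot for
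all its supporters to copy. The third condition is a relaxation of the
first: it asks only that a coalition never be forced to stage a
Condorcet cycle among its own members. It holds, for example, if two
distinct votes always suffice, since every edge of $G_1(U')$ agrees
with a vote cast by at least half of $U'$.

\subsection{Properties of Voting Systems}

A \emph{reversed pair} consists of a vote and its reverse. We use the
following familiar properties.

\begin{description}
\item[Pairwise] $f(V)$ depends only on $M_V$.
\item[Cancellative] Adding a reversed pair never changes the winners.
  Every pairwise system is cancellative.
\item[Neutral] Renaming the candidates renames the winners in the same
  way.
\item[Monotone] A winner who is moved up in a vote, with nothing else
  changed, remains a winner.
\item[Resolvable] For every $V$ and every $p\in f(V)$ there is a vote
  $L$ with $f(V+L)=\{p\}$.
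\item[Continuous] For all elections $V$ and $W$, we have
  $f(kV+W)\subseteq f(V)$ for all sufficiently large $k$
  (compare~\cite{young}).
\end{description}

We also use three ways of extending the Condorcet criterion to
supermajorities. Each is required for all $V$ and all $w\ge1$.

\begin{description}
\item[Supermajority Condorcet] If $q$ is unbeaten in $G_w(V)$ and has
  a path in $G_w(V)$ to every other candidate, then $f(V)=\{q\}$.
\item[Strongly supermajority Condorcet] If $q$ is unbeaten in $G_w(V)$
  and has a path in $G_w(V)$ to $p\ne q$, then $p\notin f(V)$.
\item[Prudent] If $G_w(V)$ is acyclic, then every winner is unbeaten
  in it. The idea and the name go back to Arrow and
  Raynaud~\cite{arrow-raynaud}.
\end{description}

To read the first criterion, picture an assembly in which replacing
the status quo takes a margin of $w$. The criterion applies when a
sequence of successful motions leads from any status quo to $q$, and
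no motion can replace $q$. For $w=1$ and an odd number of voters it is
the usual Condorcet criterion.

The second criterion implies the first. Maximin meets all three, since
it elects only unbeaten candidates whenever $G_w(V)$ has any. Thus
these criteria alone do not even exclude a candidate who loses every
pairwise contest, as $p$ does in Section~\ref{sec:example}.

\section{Results}

Parkes and Xia~\cite{parkes-xia} showed that Schulze voting is easy
for one voter to manipulate. Menton and Singh~\cite{menton-singh}
observed that it is unison in the nonunique-winner model, as did
Gaspers et al.~\cite{gaspers}, who gave a polynomial-time algorithm
for coalitions. Menton and Singh also asserted that unison fails in
the unique-winner model. That assertion is incorrect: M\"uller and
Kosub~\cite{muller-kosub} solve weighted manipulation in both models
with identical votes. These papers start from Schulze voting and prove
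unison. We know of no earlier result in the converse direction.

The closest axiomatic work uses other principles. Campbell and
Kelly~\cite{campbell-kelly} derive majority rule from
strategyproofness on elections that have a Condorcet winner. Brandt
and Lederer~\cite{brandt-lederer} use a form of strategyproofness to
characterize the Smith set among pairwise systems. Unison, in
contrast, permits manipulation and constrains only its form. For three
candidates, where Schulze voting and maximin agree, Holliday and
Pacuit~\cite{may-three} give an axiomatization that rests on a
participation condition. Ding, Holliday, and Pacuit~\cite{ding}
axiomatize Split Cycle, and Fujishige, Goto, and
Nakada~\cite{fujishige} describe the Schulze winners through iterated
Schwartz sets.

We prove the following.
\begin{itemize}
\item Every pairwise, neutral, monotone, resolvable system that is
  unison in both models elects from the Smith set. With three
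  candidates it is Schulze voting, ties included
  (Theorem~\ref{thm:condorcet}). No majority or unanimity condition is
  assumed.
\item For every number of candidates, Schulze voting is the only
  cancellative, continuous, supermajority Condorcet system that is
  unison in the nonunique-winner model. Under the strong criterion,
  acyclic coalitions are enough in place of unison
  (Theorem~\ref{thm:schulze}).
\item Split Cycle is the largest cancellative, prudent system that is
  unison in the nonunique-winner model (Theorem~\ref{thm:split}).
\end{itemize}
Table~\ref{tab} shows where some standard systems stand.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|c|}
\hline
 & Plurality & Borda & Maximin & Kemeny & Schulze\\ \hline\hline
Pairwise & N & Y & Y & Y & Y\\ \hline
Unison in both models & Y & N & N & Y & Y\\ \hline
Elects from the Smith set & N & N & N & Y & Y\\ \hline
Supermajority Condorcet & N & N & Y & N & Y\\ \hline
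\end{tabular}
\caption{\label{tab}Properties that hold (Y) or fail (N) with four or
more candidates. See Sections~\ref{sec:manip} and~\ref{sec:other}.}
\end{table}

\subsection{Manipulation}\label{sec:manip}

We first check that Schulze voting has the properties in question.
This direction is essentially known. The vote built below follows the
constructions in~\cite{schulze,gaspers,muller-kosub}, and we include
the argument because it treats both winner models at once.

\begin{proposition}\label{prop:schulze}
Schulze voting is pairwise, neutral, monotone, resolvable, continuous,
strongly supermajority Condorcet, and unison in both models.
\end{proposition}

\begin{proof}
It is plainly pairwise and neutral. If $P_V(a,p)>P_V(p,a)$, the same
inequality holds in $kV+W$ once $k>2\|W\|$, which gives continuity. If
$q$ is unbeaten in $G_w(V)$ and has a path there to $p$, then
$P_V(q,p)\ge w>P_V(p,q)$, so $p$ loses.

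For the remaining properties, let $p\in\Sch(V)$. Put $\delta=1$ if $p$
is the only winner and $\delta=0$ otherwise. Put $u(x)=P_V(x,p)$ for
$x\ne p$, and $u(p)=\infty$. We build a vote $L$, with $p$ first, such
that
\begin{itemize}
\item $u$ never increases as we go down $L$, and
\item every $x\ne p$ has some $y$ above it with
  $M_V(y,x)\ge u(x)+\delta$.
\end{itemize}
Suppose $u(x)=t<\infty$. There is a path from $p$ to $x$ of strength
at least $t+\delta$, and every $z$ on it has $u(z)\ge t$. After its
last candidate with $u>t$, the path stays in the class $\{u=t\}$. So a
search that starts from $\{u>t\}$ and follows margins of at least
$t+\delta$ into and within this class finds the whole class. List the
classes by decreasing $t$, each in order of discovery. This gives $L$.

Now let $\varepsilon\ge0$, and let $V'$ be any election with
$M_{V'}(x,y)\ge M_V(x,y)+\varepsilon$ whenever $x$ is above $y$ in
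$L$. Induction down $L$ gives
$P_{V'}(p,x)\ge u(x)+\delta+\varepsilon$. On the other hand, every
path from $x$ to $p$ has a step from some $y$ to some $z$ with
$u(y)\le u(x)<u(z)$. Since $u(y)\ge\min(M_V(y,z),u(z))$, we have
$M_V(y,z)\le u(y)\le u(x)$. Since $z$ is above $y$ in $L$, we have
$M_{V'}(y,z)\le u(x)-\varepsilon$. Therefore
\[
P_{V'}(p,x)-P_{V'}(x,p)\ge\delta+2\varepsilon
\qquad\text{for all }x\ne p.
\]
Taking $\varepsilon=0$ covers moving $p$ up in a vote, and also
replacing any of the votes by copies of $L$. This proves monotonicity
and unison in both models. Taking $V'=V+L$ and $\varepsilon=1$ proves
resolvability.
\end{proof}

To argue in the other direction we must apply unison without knowing
which vote it will produce. A large coalition could simply put $p$
first and win, and we would learn nothing. The next lemma supplies a
coalition that already votes as far as possible in one direction on
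all the margins we need to preserve. Whatever it does afterward, those
margins can only move in the other direction.

\begin{lemma}\label{lem}
Let $V$ be an election with $n$ votes, and let $(B_1,\dots,B_k)$ be an
ordered partition of $C$. There are multisets $V_0$ and $U$, with
$\|V_0\|=2n$ and $\|U\|=n$, such that $V_0+U$ is $V$ together with $n$
reversed pairs, and the following holds. For every multiset $U'$ of
$n$ votes, the election $V'=V_0+U'$ satisfies
\begin{enumerate}
\item[(a)] $M_{V'}(x,y)=M_{U'}(x,y)$ if $x$ and $y$ are in the same
  block;
\item[(b)] $M_{V'}(x,y)\ge M_V(x,y)$ if $x$ is in an earlier block
  than $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each vote $v$ of $V$, let $v^*$ rank the blocks as
$B_1>\dots>B_k$ and order each block in the reverse of the order that
$v$ gives it. Let $V_0$ consist of $V$ and all the votes $v^*$. Let
$U$ consist of the reverses of the votes $v^*$.

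Within a block $v$ and $v^*$ cancel, so $V_0$ has margin zero there.
This gives (a). If $x$ is in an earlier block than $y$, then
$M_{V_0}(x,y)=M_V(x,y)+n$, while $M_{U'}(x,y)\ge-n$. This gives (b).
\end{proof}

If $f$ is cancellative, then $f(V_0+U)=f(V)$. Whenever we combine the
lemma with unison or with acyclic coalitions, the coalition is $U$ and
the nonmanipulators are $V_0$.

\subsection{Characterizations}

\subsubsection{The Condorcet Criterion and the Three-Candidate Case}

\begin{theorem}\label{thm:condorcet}
Let $f$ be pairwise, neutral, monotone, resolvable, and unison in both
models. Then every winner under $f$ belongs to the Smith set. In
particular, a Condorcet winner is always the only winner. If $m=3$,
then $f$ is Schulze voting.
\end{theorem}

\begin{proof}
The plan is to apply unison to two different candidates, one of them a
weak Condorcet winner, and to use neutrality to make the two resulting
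elections comparable. We will use the following consequence of
monotonicity.
\begin{quote}
$(\ast)$ Suppose $q\in f(V)$. If $V'$ has the same margins as $V$ on
$C-\{q\}$, and every difference $M_{V'}(q,x)-M_V(q,x)$ is even and
nonnegative, then $q\in f(V')$.
\end{quote}
To see this, add a reversed pair in which one vote has $x$ immediately
above $q$, and swap $x$ and $q$ in that vote. This raises the margin
of $q$ over $x$ by two, changes no other pair, and keeps $q$ a winner.
Repeating the step and using that $f$ is pairwise gives $(\ast)$.

\medskip\noindent
\emph{Step 1. Let $n\ge0$ be even and let $L$ be a vote. Suppose that
$\|V\|$ is even, that $q$ is a weak Condorcet winner of $V$, and that
the margins of $V$ on $C-\{q\}$ are those of $nL$. Then $q\in f(V)$.}

Since $f$ is pairwise and neutral, every candidate wins an election in
which all margins are zero. With $(\ast)$ this settles the case $n=0$.

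For $n>0$, let $W$ consist of $n/2$ reversed pairs, so that
$q\in f(W)$. Apply Lemma~\ref{lem} to $W$ with the partition
$(C-\{q\},\{q\})$, and then apply unison for $q$ in the
nonunique-winner model. We obtain a vote $L'$ and an election $W'$
with $3n$ votes such that $q\in f(W')$. By (a), the margins of $W'$ on
$C-\{q\}$ are those of $nL'$. By (b), $M_{W'}(q,x)\le0$ for all
$x\ne q$.

Rename the candidates other than $q$ so that $L'$ agrees with $L$ on
$C-\{q\}$. By neutrality $q$ still wins, and its margins are still
even and nonpositive. Its margins in $V$ are even and nonnegative, so
$(\ast)$ gives $q\in f(V)$.

\medskip\noindent
\emph{Step 2. Suppose that $n=\|V\|$ is even, and that $S$ is a
nonempty set with $M_V(s,x)\ge0$ for all $s\in S$ and $x\notin S$.
Then no $p\notin S$ is the only winner of $V$.}

Suppose $f(V)=\{p\}$. Apply Lemma~\ref{lem} with the partition
$(S,C-S)$, and then unison in the unique-winner model. We obtain
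$V'=V_0+nL$ with $f(V')=\{p\}$. Let $q$ be the highest member of $S$
in $L$. By (a) and (b), $q$ is a weak Condorcet winner of $V'$.

Do the same to $V'$, which has $3n$ votes, with the partition
$(\{q\},C-\{q\})$. We obtain an election $V''$ with $9n$ votes and
$f(V'')=\{p\}$. By (b), $q$ is still a weak Condorcet winner. By (a),
the margins on $C-\{q\}$ are those of $3n$ copies of one vote. Step~1
gives $q\in f(V'')$, a contradiction.

\medskip\noindent
\emph{Step 3. Every winner is in the Smith set.}

Suppose that $p\in f(V)$ lies outside the Smith set $S$. If $\|V\|$ is
odd, use resolvability to add one vote that makes $p$ the only winner.
If $\|V\|$ is even, the margins of $S$ over $C-S$ are at least two,
and we use resolvability twice. In both cases the new election has an
even number of votes, the margins of $S$ over $C-S$ are nonnegative,
and $p$ is the only winner. This contradicts Step~2.

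\medskip\noindent
\emph{Step 4. If $m=3$, then $\Sch(V)\subseteq f(V)$.}

Let $q\in\Sch(V)$. First suppose $G_1(V)$ is acyclic. Then $q$ is a
weak Condorcet winner, since a defeat by $x$ would give
$P_V(x,q)>0\ge P_V(q,x)$. If $\|V\|$ is odd, $q$ is the Condorcet
winner and Step~3 applies. If $\|V\|$ is even, Step~1 applies, because
$C-\{q\}$ contains only one pair.

Otherwise, name the other candidates so that
\[
\alpha=M_V(q,a),\qquad \beta=M_V(a,b),\qquad \gamma=M_V(b,q)
\]
are all positive. Since $q$ is a Schulze winner,
$\min(\alpha,\beta)=P_V(q,b)\ge\gamma$. Let $W$ have $\gamma$ copies of
each of $q>a>b$, $a>b>q$, and $b>q>a$. Its three margins around the
cycle equal $\gamma$, and $q\in f(W)$ by neutrality.

Let $U$ consist of $\gamma$ votes $q>a>b$ and $(\beta-\gamma)/2$ votes
$q>b>a$, and let $\overline U$ consist of their reverses. Then $q$
wins $W+\overline U+U$, so by unison it wins
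$W'=W+\overline U+\|U\|L$ for some $L$. By monotonicity we may take
$q$ to be first in $L$, so that $q$ has the same margins in $W'$ as in
$W$.

If $L$ were $q>b>a$, we would have $M_{W'}(a,b)=-\gamma$. Then $b$
would be the Condorcet winner, and $q\in f(W')$ would contradict
Step~3. So $L$ is $q>a>b$, and $M_{W'}(a,b)=\beta$. Raising the margin
of $q$ over $a$ from $\gamma$ to $\alpha$ by $(\ast)$ gives
$q\in f(V)$.

\medskip\noindent
\emph{Step 5. If $m=3$, then $f(V)\subseteq\Sch(V)$.}

Let $p\in f(V)$, and choose $L$ with $f(V+L)=\{p\}$. By Step~4,
$\Sch(V+L)=\{p\}$. So $P_{V+L}(p,x)>P_{V+L}(x,p)$ for all $x\ne p$,
and by parity the difference is at least two. Removing one vote
changes each path strength by at most one. Hence $p\in\Sch(V)$.
\end{proof}

Menton and Singh treat unison and control separately. The theorem
shows that their vulnerability results for control follow from unison
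and the background properties.

\begin{corollary}
Let $f$ be defined on every finite candidate set. Suppose that on each
set of at least two candidates it is continuous and meets the
hypotheses of Theorem~\ref{thm:condorcet}. Then, in the
nonunique-winner model, destructive control by partition and by runoff
partition of candidates is in $\mathrm{P}$, whether ties promote or
eliminate.
\end{corollary}

\begin{proof}
Menton and Singh~\cite{menton-singh} prove that these four problems
are in $\mathrm{P}$ for every system in which a Condorcet winner wins
alone and every weak Condorcet winner wins. The first condition is
part of Theorem~\ref{thm:condorcet}. For the second, let $q$ be a weak
Condorcet winner of $V$, and let $L$ rank $q$ first. Then $q$ is the
Condorcet winner of $kV+L$ for every $k$, so continuity gives
$q\in f(V)$.
\end{proof}

\subsubsection{Schulze Voting with Any Number of Candidates}

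The next theorem does not assume that $f$ is pairwise, neutral,
monotone, or resolvable.

\begin{theorem}\label{thm:schulze}
Let $f$ be cancellative, and suppose that either
\begin{enumerate}
\item[(i)] $f$ is supermajority Condorcet and is unison in the
  nonunique-winner model, or
\item[(ii)] $f$ is strongly supermajority Condorcet and has acyclic
  coalitions.
\end{enumerate}
Then $f(V)\subseteq\Sch(V)$ for every election $V$. If $f$ is also
continuous, then $f$ is Schulze voting. Conversely, Schulze voting has
all of these properties.
\end{theorem}

\begin{proof}
The converse follows from Proposition~\ref{prop:schulze}.

Suppose that $p\in f(V)$ is not a Schulze winner, and let $n=\|V\|$.
Choose $a$ with $P_V(a,p)>P_V(p,a)$ and put $w=P_V(a,p)$. Then
$w\le n$. Also $w>M_V(p,a)=-M_V(a,p)\ge-w$, so $w\ge1$.

Let $R$ consist of $p$ and all candidates reachable from $p$ in
$G_w(V)$, and let $B=C-R$. Then $a\in B$, and $G_w(V)$ has no edge
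from $R$ to $B$. A path from $a$ to $p$ in $G_w(V)$ therefore enters
$R$ along some edge $(b,r_1)$ and stays in $R$. So $r_1$ reaches $p$,
and hence all of $R$, within $R$. We can thus list $R$ as
$r_1,\dots,r_k$ so that each $r_j$ with $j\ge2$ has an incoming edge
in $G_w(V)$ from an earlier member of the list.

Apply Lemma~\ref{lem} with the partition $(B,\{r_1\},\dots,\{r_k\})$.
For every multiset $U'$ of $n$ votes, the election $V'=V_0+U'$ has the
following properties.
\begin{itemize}
\item $G_w(V')$ has no edge from $R$ to $B$, by (b).
\item In $G_w(V')$ the candidate $b$ has a path to every member of
  $R$. Indeed, the edge $(b,r_1)$ and the edges used in listing $R$
  all go from earlier blocks to later ones, so they survive by (b).
\item On $B$, the margins of $V'$ are those of $U'$, by (a).
\end{itemize}

In case (i), unison gives $U'=nL$ with $p\in f(V')$. Let $q$ be the
highest member of $B$ in $L$. It has margin $n\ge w$ over every other
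member of $B$. So $q$ is unbeaten in $G_w(V')$ and reaches all of $B$,
and through $b$ it reaches all of $R$. The supermajority Condorcet
criterion gives $f(V')=\{q\}$. This is a contradiction, since
$p\in R$.

In case (ii), we can choose $U'$ with $G_1(U')$ acyclic and
$p\in f(V')$. Start at $b$ and follow edges of $G_w(V')$ backward for
as long as possible. This walk stays in $B$, where the graph is
acyclic, so it stops at an unbeaten candidate $q\in B$. Since $q$ has
a path to $p$, the strong criterion gives $p\notin f(V')$, again a
contradiction.

We have shown that $f(V)\subseteq\Sch(V)$ for all $V$. Now assume
continuity, and let $p\in\Sch(V)$. There are finitely many votes, so
we can choose $t$ with $f(tV+L)\subseteq f(V)$ for every vote $L$.
Since $p\in\Sch(tV)$, Proposition~\ref{prop:schulze} gives a vote $L$
with $\Sch(tV+L)=\{p\}$. The inclusion just proved forces
$f(tV+L)=\{p\}$, and so $p\in f(V)$.
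\end{proof}

Case (ii) leaves no system in this class for which two distinct votes
always suffice but one does not.

\begin{corollary}
Let $f$ be cancellative, continuous, and strongly supermajority
Condorcet. Either $f$ is Schulze voting, or there is a positive
instance of manipulation in the nonunique-winner model such that the
votes of every successful coalition contain a Condorcet cycle. In the
second case the coalition needs at least three distinct votes.
\end{corollary}

\subsubsection{Split Cycle}

Prudence says nothing about paths leaving a winner. Together with
unison, it nevertheless forces every winner to answer each of its
defeats with a path that is at least as strong.

\begin{theorem}\label{thm:split}
Every cancellative, prudent system that has acyclic coalitions elects
only Split Cycle winners. Split Cycle itself is cancellative, prudent,
and unison in the nonunique-winner model.
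\end{theorem}

\begin{proof}
Suppose that $p\in f(V)$ is not a Split Cycle winner. Then some $a$
has $w=M_V(a,p)\ge1$ and $P_V(p,a)<w$. Let $R$ consist of $p$ and the
candidates it reaches in $G_w(V)$, and let $B=C-R$, so that $a\in B$.

Apply Lemma~\ref{lem} with the partition $(B,R)$, and choose $U'$ with
$G_1(U')$ acyclic such that $p$ wins $V'=V_0+U'$. By (a), $G_w(V')$ is
acyclic on each of the two blocks. By (b), it has no edge from $R$ to
$B$, and it contains the edge $(a,p)$. So $G_w(V')$ is acyclic and the
winner $p$ is beaten in it. This contradicts prudence.

Split Cycle is pairwise, and so cancellative. It is prudent because an
edge of $G_w(V)$ entering a winner always lies on a cycle of $G_w(V)$.

For unison, let $p$ be a Split Cycle winner of $E=V+U$. Build a vote
$L$ by starting with $p$ and repeatedly appending an unlisted
candidate over whom some listed candidate has the largest margin.
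Until $x$ is listed, a strongest path from $p$ to $x$ leaves the
listed set. So every margin selected up to and including the step that
lists $x$ is at least $P_E(p,x)$. There is therefore a path from $p$
to $x$ of strength $P_E(p,x)$ that runs down $L$. Replacing $U$ by
copies of $L$ weakens none of these paths and increases no margin
against $p$. Hence $p$ remains a Split Cycle winner.
\end{proof}

\subsection{Other Voting Systems}\label{sec:other}

\subsubsection{Maximin}

Maximin is cancellative, continuous, and strongly supermajority
Condorcet. Among the hypotheses of Theorem~\ref{thm:schulze}, only the
condition on coalitions separates it from Schulze voting. The
separation grows with the number of candidates.

\begin{proposition}\label{prop:maximin}
Let $m\ge4$, and let $f$ elect only maximin winners. There is a
manipulation instance in which the coalition can make $p$ the only
winner, but cannot make $p$ a winner with fewer than $m-1$ distinct
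votes.
\end{proposition}

\begin{proof}
Let $r=m-1$, let the candidates be $p,c_1,\dots,c_r$ with indices
taken modulo $r$, and let the coalition have $n=2r(r-1)$ members. By
McGarvey's construction, choose nonmanipulators with the following
margins.
\begin{itemize}
\item Each $c_{i-1}$ beats $c_i$ by $2n$.
\item Each $c_i$ beats $p$ by $4n-4r+2$.
\item All other pairs are tied.
\end{itemize}
Suppose the coalition casts $2(r-1)$ copies of each vote
$p>c_i>c_{i+1}>\dots>c_{i-1}$. Then each $c_i$ loses to $c_{i-1}$ by
$3n-4r+4$, while every defeat of $p$ is by $3n-4r+2$. So $p$ is the
only winner.

If the coalition uses at most $r-1$ distinct votes, one of them is
cast at least $2r$ times. That vote puts some $c_i$ above $c_{i-1}$.
The margin of $c_{i-1}$ over $c_i$ is then at most $3n-4r$, and every
other margin against $c_i$ is at most $n\le3n-4r$. Every defeat of $p$
is still by at least $3n-4r+2$, so $p$ is not a maximin winner.
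\end{proof}

\subsubsection{Kemeny and the Need for Each Hypothesis}

Kemeny is unison in both models, by a known
argument~\cite{kemeny-consensus}. If $L$ is an optimal order and we
replace a vote by $L$, the triangle inequality shows that no order
gains on $L$. So $L$ stays optimal and no new order becomes optimal.
Adding a vote $L$ makes $L$ the only optimal order, so Kemeny is
resolvable. It is also pairwise, neutral, monotone, and continuous.

For $m\ge4$, Kemeny is not supermajority Condorcet. Let $a$ beat $b$
by 4, let $c$ beat $d$ by 4, and let $d$ beat $a$ by 6. Let the
margins of $b$ over $c$, of $b$ over $d$, and of $a$ over $c$ be 20.
Any further candidates lose to these four by 20. In $G_6$, the
candidate $b$ is unbeaten and reaches everyone. Among the four, the
order $a>b>c>d$ reverses majorities of total margin 6. An order with
$b$ first reverses the victory of $a$ over $b$ and an edge of the
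cycle $a,c,d$, for a total of at least 8. So $b$ is not a Kemeny
winner.

None of the five properties in Theorem~\ref{thm:condorcet} can be
dropped when $m\ge3$. Each system below has the other four and
sometimes elects a candidate outside the Smith set.
\begin{itemize}
\item \emph{Pairwise:} plurality.
\item \emph{Neutral:} always elect one fixed candidate.
\item \emph{Monotone:} elect the candidates ranked second in the
  optimal Kemeny orders.
\item \emph{Resolvable:} always elect everyone.
\item \emph{Unison:} Borda.
\end{itemize}

The same is true of the four properties that characterize Schulze
voting in Theorem~\ref{thm:schulze}(i), when $m\ge4$.
\begin{itemize}
\item \emph{Unison:} maximin, by Proposition~\ref{prop:maximin}.
\item \emph{Supermajority Condorcet:} Kemeny.
\item \emph{Cancellative:} use Schulze voting, except that everyone
  wins when there are exactly two votes and their top choices differ.
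  The criterion never applies to such an election. Unison holds there
  because two manipulators can both rank $p$ first.
\item \emph{Continuous:} fix a vote, add it to the election with
  weight $1/4$, and use Schulze voting. This elects only Schulze
  winners, and the proof of Proposition~\ref{prop:schulze} with
  $\delta=0$ gives unison. It elects just one candidate when all
  margins are zero.
\end{itemize}

\subsubsection{Remaining Cases}

We have not classified all unison systems. Kemeny shows that the
hypotheses of Theorem~\ref{thm:condorcet} no longer determine the
system once there are four candidates, so Theorem~\ref{thm:schulze}
needs some further condition such as the supermajority criterion.

Two questions remain open. The first is whether
Theorem~\ref{thm:condorcet} still holds when unison is assumed only in
the nonunique-winner model. The second is whether adding independence
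of clones to its hypotheses forces prudence. If it does, then by
Theorem~\ref{thm:split} every such system elects only Split Cycle
winners.

\end{document}
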